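# On the Exact Size Threshold for Global Convergence of the Primal-Dual Affine Scaling Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the primal-dual affine scaling method for linear programs with $m$ independent equations, $n$ variables, and interior primal and dual solutions. Step $k$ covers a fraction $\alpha_k\in(0,1)$ of the distance to the boundary, and $\sum\alpha_k=\infty$. We prove that a non-optimum limit never lies on a vertex or an edge of the primal or the dual polyhedron. No non-degeneracy is assumed. Consequently, when $\min\{m,n-m\}\le 2$, the method solves every such program from every interior start, for every fixed fraction $\alpha<1$.

This threshold is exact. For each size with $\min\{m,n-m\}\ge3$, there is one open set of programs on which every sequence of fractions bounded away from zero fails from some interior starts. These starts depend on the sequence, and form a set of codimension at most one.

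**Key words:** Linear programming, primal-dual affine scaling, interior point methods, global convergence.

**Abbreviated title:** Size threshold for primal-dual affine scaling

## 1 Introduction

Let $A$ be an $m\times n$ matrix with $m<n$. Our subject is the linear program

$$\text{minimize } c^Tx,\qquad Ax=b,\quad x\ge0, \tag{1}$$

together with its dual

$$\text{maximize } b^Ty,\qquad A^Ty+s=c,\quad s\ge0. \tag{2}$$

Two assumptions are in force throughout.

**Assumption 1** *There are feasible solutions with $x>0$ and $s>0$, called interior solutions.*

**Assumption 2** *The rows of $A$ are linearly independent.*

Monteiro, Adler and Resende [6] proved that the primal-dual affine scaling method converges to an optimum with short steps from a well centered start. Mizuno and Nagasawa [5] allowed longer steps, controlled by a potential function. Adler and Monteiro [1] analyzed the continuous trajectories.

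The closest work to ours is that of Saigal [8], who takes a fixed fraction $\alpha$ of the step to the boundary. He proves that the iterates converge. His main theorem (Theorem 18 of [8]) states that for $\alpha<(\sqrt5-1)/2$ the limit $(x^*,y^*,s^*)$ is either optimum, or has $x^*$ and $s^*$ with the same support. He leaves open when the second case occurs.

More is known about related methods. The primal method converges for $\alpha\le2/3$ (Tsuchiya and Muramatsu [10]), and can converge to a non-optimum vertex for $\alpha=0.999$ (Mascarenhas [4]). Several primal-dual affine scaling methods fail for semidefinite programming (Muramatsu and Vanderbei [7]). Bruin, Fokkink, Gu and Roos [2] study chaotic behavior for a different primal-dual direction. None of these results decides the second case of Saigal's theorem.

We determine exactly the sizes at which that case occurs.

* For any fractions in $(0,1)$ with divergent sum, a non-optimum limit lies in the relative interiors of proper faces of dimension at least two, in both polyhedra. It also satisfies a hierarchy of algebraic conditions (Theorem 8). So the second case is impossible if $m\le2$ or $n-m\le2$.
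* At every other size, it occurs on an open set of data $(A,b,c)$. The same open set serves all sequences of fractions bounded away from zero, with suitable starting points (Theorem 12).
* A large Gaussian tableau admits an open set of such $(b,c)$ with probability exponentially close to one (Corollary 13).

Theorem 8 also removes Saigal's bound on $\alpha$, though that part is elementary. We use two classical devices: an expansion indexed by trees, in the manner of Butcher [3], and a shooting argument with nested intervals.

Section 2 states the method, and Section 3 gives the basic properties of its sequences. Section 4 analyzes the approach to a non-optimum limit. Section 5 proves the main theorem, and Section 6 shows that it is sharp. Concluding remarks follow, and an appendix verifies the example.

Products, quotients and powers of vectors are componentwise. The vector of ones is $e$, and $L$ is the null space of $A$.

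## 2 The Primal-Dual Affine Scaling Method

At an interior solution, the direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \frac{\Delta x}{x}+\frac{\Delta s}{s}=-e. \tag{3}$$

**Step 0** Choose an interior solution $(x^0,y^0,s^0)$ and fractions $\alpha_k\in(0,1)$ with $\sum\alpha_k=\infty$. Set $k=0$.

**Step 1** Solve (3) at $(x^k,y^k,s^k)$.

**Step 2** Put $\phi_k=\max_j\max\{-\Delta x^k_j/x^k_j,\,-\Delta s^k_j/s^k_j\}$ and $t_k=\alpha_k/\phi_k$.

**Step 3** Put $(x^{k+1},y^{k+1},s^{k+1})=(x^k,y^k,s^k)+t_k(\Delta x^k,\Delta y^k,\Delta s^k)$. Increase $k$ and return to Step 1.

The method of [8] is the case $\alpha_k=\alpha$. Write $\mu_k=(x^k)^Ts^k$ for the duality gap.

**Lemma 1** *We have $\phi_k\ge1$ and $\mu_{k+1}=(1-t_k)\mu_k$, and all iterates are interior.*

**Proof:** Since $\Delta x^T\Delta s=0$, some $j$ has $\Delta x_j\Delta s_j\le0$. The two ratios for this $j$ add up to $-1$, so one of them is at most $-1$. The other claims follow from (3) and $\alpha_k<1$. ■

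## 3 The Primal-Dual Sequences

The next lemma goes back to Dikin; see Vanderbei and Lagarias [11] and Stewart [9]. It restates the fact that, for $M$ of full row rank, $DM^T(MDM^T)^{-1}$ is bounded over all positive diagonal $D$.

**Lemma 2** *For every matrix $M$ there is a constant $C$ such that $\|u\|\le C\|Mu\|$ whenever $u=DM^Tw$ for some vector $w$ and some positive diagonal matrix $D$.*

The following theorem is in [8] for a fixed fraction; see also [12]. We include a proof that covers variable fractions.

**Theorem 3** *There is a constant $C$, depending only on the data, with $\|\Delta x\|+\|\Delta s\|\le Cx^Ts$ at every interior solution. The iterates converge, say to $(x^*,y^*,s^*)$.*

**Proof:** Let $D=\operatorname{diag}(x/s)$, and fix a primal feasible $\bar x$. Then $\Delta x=-D(s+\Delta s)$ with $s+\Delta s\in c+L^\perp$. Likewise $\Delta s=-D^{-1}(x+\Delta x)$ with $x+\Delta x\in\bar x+L$.

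Apply Lemma 2 to $A$ with the extra row $c^T$, and to a basis of $L$ with the extra row $\bar x^T$. This gives

$$\|\Delta x\|\le C|c^T\Delta x|=C\Delta x^TD^{-1}\Delta x,\qquad \|\Delta s\|\le C|\bar x^T\Delta s|=C\Delta s^TD\Delta s.$$

By (3), the two quadratic forms add up to $x^Ts$. Since $\sum t_k\mu_k\le\mu_0$, the sequences $x^k$ and $s^k$ converge. So does $y^k$, by Assumption 2. ■

Define $B=\{j:x_j^*>0\}$ and $N=\{j:s^*_j>0\}$, and let $Z$ be the complement of $B\cup N$.

**Theorem 4** *If the limit is not optimum, then $\sum t_k<\infty$, $B=N\neq\emptyset$ and $Z\ne\emptyset$.*

**Proof:** The gap has a positive limit, so $B\cap N\neq\emptyset$, and $\sum t_k<\infty$ by Lemma 1.

Suppose $s_j^*>0$. Then $\Delta s_j^k/s_j^k$ is bounded by Theorem 3, and hence so is $\Delta x_j^k/x_j^k$. Thus $x_j^k/x_j^0$ is a product of positive factors $1+O(t_l)$, and $x_j^*>0$. By symmetry, $B=N$.

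If $Z$ were empty, $\phi_k$ would be bounded, and then $\sum t_k=\infty$. ■

## 4 The Sequences Near a Non-Optimum Limit

Throughout this section the limit is assumed to be non-optimum. Put $\tau_k=\sum_{l\ge k}t_l$.

Give $\mathbb R^B$ the inner product $\langle u,w\rangle=\sum_{j\in B}x_j^*s_j^*u_jw_j$ and the associated norm. For $d\in L$ put $\hat d=d_B/x_B^*$, and for $f\in L^\perp$ put $\hat f=f_B/s_B^*$. Define

$$U=\{\hat d:d\in L,\ d_Z=0\},\qquad V=\{\hat f:f\in L^\perp,\ f_Z=0\},\qquad W=(U+V)^\perp.$$

The dimensions of $U$ and $V$ are those of the smallest primal and dual faces containing the limit.

Since $\langle\hat d,\hat f\rangle=-d_Z^Tf_Z$, every $\hat d$ is orthogonal to $V$ and every $\hat f$ is orthogonal to $U$. In particular, $\mathbb R^B$ is the orthogonal sum of $U$, $V$ and $W$. We write $u=u_U+u_V+[u]$ for the corresponding decomposition. Then

$$\langle[\hat d],[\hat f]\rangle=-d_Z^Tf_Z\qquad(d\in L,\ f\in L^\perp). \tag{4}$$

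We shall follow the vectors

$$P^k=x^k_B/x_B^*-e,\qquad Q^k=s^k_B/s^*_B-e,$$

$$d^k=\Delta x^k+x^k-x^*,\qquad f^k=\Delta s^k,\qquad h^k=[\hat d^k]+[\hat f^k].$$

By (3),

$$d_j^k=-(x_j^k/s_j^k)f_j^k\qquad(j\in Z). \tag{5}$$

So (4) gives $\langle[\hat d^k],[\hat f^k]\rangle\ge0$, and therefore

$$\|[\hat d^k]\|\le\|h^k\|,\qquad\|[\hat f^k]\|\le\|h^k\|. \tag{6}$$

Our first result says that $h^k$ cannot settle on a direction.

**Theorem 5** *We have $h^k\ne0$ for infinitely many $k$. If $h^k\neq0$ for all large $k$, then $h^k/\|h^k\|$ does not converge.*

**Proof:** If $h^k=0$, then (4)–(6) give $f_Z^k=0$, so $s_Z^{k+1}=s_Z^k$. As $0<s_Z^k\to0$, this cannot hold for all large $k$.

Now suppose $h^k/\|h^k\|\to\bar h$. Consider the polyhedral cone $K=\{[\hat d]:d\in L,\ d_Z\ge0\}$. By (4) and Farkas' lemma, its polar in $W$ is $K^\circ=\{[\hat f]:f\in L^\perp,\ f_Z\ge0\}$. Projecting $-\bar h$ onto $K$ gives

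$$-\bar h=\xi+\sigma,\qquad\xi\in K,\quad\sigma\in K^\circ,\quad\langle\xi,\sigma\rangle=0.$$

Write $\xi=[\hat d']$ and $\sigma=[\hat f']$ with $d'_Z,f'_Z\ge0$. These two subvectors are not both zero, because $\bar h\neq0$. Hence

$$\psi_k=-\langle\xi,[Q^k]\rangle-\langle\sigma,[P^k]\rangle=(d'_Z)^Ts_Z^k+(f_Z')^Tx_Z^k$$

is positive and tends to zero. We have $P^{k+1}=(1-t_k)P^k+t_k\hat d^k$ and $Q^{k+1}=Q^k+t_k\hat f^k$. Therefore

$$\psi_{k+1}\ge(1-t_k)\psi_k+t_k\nu_k,\qquad \nu_k=-\langle\xi,[\hat f^k]\rangle-\langle\sigma,[\hat d^k]\rangle.$$

As $\sum t_k<\infty$ and $\psi_k\to0$, we must have $\nu_k<0$ infinitely often. Choose a subsequence of such $k$ along which the sign pattern of $d^k_Z$ is constant and, using (6),

$$[\hat d^k]/\|h^k\|\to\delta,\qquad[\hat f^k]/\|h^k\|\to\varphi.$$

Then $\langle\delta,\varphi\rangle\ge0$ and $\delta+\xi=-(\varphi+\sigma)$. Expanding $\|\delta+\xi\|^2=-\langle\delta+\xi,\varphi+\sigma\rangle$ yields

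$$0\ge\lim\nu_k/\|h^k\|=\|\delta+\xi\|^2+\langle\delta,\varphi\rangle.$$

So $\delta=-\xi$ and $\varphi=-\sigma$.

Consider the $d\in L$ such that each $d_j$, $j\in Z$, is zero or has the sign of $d_j^k$. They form a polyhedral cone, whose image under $d\mapsto[\hat d]$ is closed. This cone therefore contains some $d''$ with $[\hat d'']=-\xi$. In the same way, there is $f''\in L^\perp$ with $[\hat f'']=-\sigma$ whose entries on $Z$ are zero or have the signs of $f^k_Z$.

By (4) and (5), along the subsequence,

$$\nu_k=-(d''_Z)^Tf_Z^k-(f''_Z)^Td_Z^k\ge0.$$

This is a contradiction. ■

To find the leading term of $h^k$, we define a commutative bilinear product on $\mathbb R^B$:

$$u*w=-(u_Uw_V+u_Vw_U).$$

A *monomial* is a formal bracketed product of copies of $e$, and its *degree* is the number of copies. Thus each monomial other than $e$ has a unique factorization $T'*T''$. We use the same letter for a monomial and its value. The *order* $r$ of the limit is the least degree of a monomial with $[T]\neq0$. If there is no such monomial, then $r=\infty$.

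**Theorem 6** *The order $r$ is finite, and*

$$h^k=-\sum_{\deg T=r}c_T^k\,[T]+O(\tau_k^r),$$

*where, for large $k$, each $c_T^k$ lies between two positive constant multiples of $\tau_k^{r-1}$.*

**Proof:** All estimates are for large $k$. Put

$$\dot P=\Delta x_B/x_B^*,\qquad\dot Q=\Delta s_B/s_B^*,\qquad u^k=P^k+Q^k,\qquad w^k=-(\dot P^k+\dot Q^k).$$

These vectors and $h^k$ are bounded, and

$$u^k=\sum_{l\ge k}t_lw^l=O(\tau_k). \tag{7}$$

Let $H_k=\sup_{l\ge k}\|h^l\|$ and $\rho_k=\sup_{l\ge k}(\|[P^l]\|+\|[Q^l]\|)$. Summing the increments of $[P^l]$ and $[Q^l]$, and using (6), we get $\rho_k\le\tau_k(\rho_k+2H_k)$. Hence $\rho_k\le4\tau_kH_k$. Since $h^k=-[w^k]+[P^k]$, it follows that

$$h^k=-[w^k]+O(\tau_kH_k),\qquad H_k\le2\sup_{l\ge k}\|[w^l]\|. \tag{8}$$

On $B$, the last equation of (3) reads $w=e+u+PQ+Q\dot P+P\dot Q$. Here

$$P=u_U+[P],\quad Q=u_V+[Q],\quad\dot P=-w_U+[\hat d]-[P],\quad\dot Q=-w_V+[\hat f].$$

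Substitution gives

$$w^k=e+u^k-\tfrac12u^k*u^k+u^k*w^k+O(\tau_kH_k). \tag{9}$$

Suppose $r=\infty$. The span $\mathcal A$ of all monomials lies in $U+V$ and is closed under $*$. Let $\delta_k=\sup_{l\ge k}\operatorname{dist}(w^l,\mathcal A)$. Then $H_k\le2\delta_k$ by (8), and $\operatorname{dist}(u^k,\mathcal A)\le\tau_k\delta_k$ by (7).

Replace $u^k$ and $w^k$ on the right of (9) by their projections onto $\mathcal A$. The error is $O(\tau_k\delta_k)$, so $\delta_k=O(\tau_k\delta_k)$. Thus $\delta_k=0$ and $H_k=0$ for large $k$, contrary to Theorem 5. So $r$ is finite.

We next show, by induction on $i=1,\dots,r$, that

$$w^k=\sum_{\deg T\le i}c_T^kT+O(\tau_k^i),\qquad c_T^k\asymp\tau_k^{\deg T-1}. \tag{10}$$

Here $\asymp$ means bounded above and below by positive constant multiples, and the coefficients may change with $i$. For $i=1$, (10) follows from (9).

Assume (10) for some $i<r$. All its monomials lie in $U+V$, so $H_k=O(\tau_k^i)$ by (8). For each $j\ge1$, comparison with an integral gives

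$$\tau_k^j/j\le\sum_{l\ge k}t_l\tau_l^{j-1}\le\tau_k^j.$$

Hence (7) yields

$$u^k=\sum_{\deg T\le i}b_T^kT+O(\tau_k^{i+1}),\qquad b_T^k\asymp\tau_k^{\deg T}.$$

Insert both expansions in (9). The remainders, and the monomials of degree above $i+1$, contribute $O(\tau_k^{i+1})$. The coefficient of $e$ is $1+O(\tau_k)$. The coefficient of $T=T'*T''$, for $\deg T\le i+1$, is

$$b^k_{T'}c^k_{T''}+O(\tau_k^{\deg T})\asymp\tau_k^{\deg T-1}.$$

This proves (10) for $i+1$.

Finally, take $i=r$ and project onto $W$. By (8), $H_k=O(\tau_k^{r-1})$, and the theorem follows. ■

## 5 On Convergence to Optimality

Define $E_1=e$ and $E_{i+1}=e*E_i$. The next lemma shows that on a vertex or an edge only these monomials matter.

**Lemma 7** *Let $2\le r<\infty$, and let $\dim U\le1$ or $\dim V\le1$. Then every monomial $T$ of degree $r$ has $[T]=0$ or $T=E_r$.*

**Proof:** By symmetry, assume $\dim U\le1$. Put $p=e_U$. As $r\ge2$, we have $e_V=e-p$. If $p=0$, then $e*e=0$, all monomials of degree at least two vanish, and $r=\infty$. So $p$ spans $U$.

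Let $\mathcal P_i$ be the span of $e,p,\dots,p^i$. A monomial $T$ of degree less than $r$ has $T_U=\lambda p$ and $T_V=T-\lambda p$ for some scalar $\lambda$. For two such monomials,

$$T*T'=-p(\lambda T'+\lambda'T)+2\lambda\lambda'p^2.$$

In particular, $E_2=2p^2-2p$, and $e*T\in-pT+\mathcal P_2$.

Induction now shows, for $2\le i\le r$, that

* $E_i\in\pm2p^i+\mathcal P_{i-1}$;
* each monomial of degree $i$ that does not reduce to $E_i$ by commutativity lies in $\mathcal P_{i-1}$.

For the second claim, there are two cases. If both factors have degree at most $i-2$, they lie in $\mathcal P_{i-2}$. Otherwise the monomial is, up to the order of its factors, $e*T$ with $T$ not reducing to $E_{i-1}$, and then $T\in\mathcal P_{i-2}$. In both cases the product formula applies.

By the first claim, $\mathcal P_{r-1}$ is spanned by $e,p,E_2,\dots,E_{r-1}$, and so lies in $U+V$. The second claim with $i=r$ completes the proof. ■

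We can now prove the main theorem.

**Theorem 8** *Let Assumptions 1 and 2 hold, and let $\alpha_k\in(0,1)$ with $\sum\alpha_k=\infty$. From every interior start, the iterates converge to a point $(x^*,y^*,s^*)$ for which exactly one of the following holds.*

1. *The point $x^*$ is optimum for (1), and $(y^*,s^*)$ is optimum for (2).*
2. *The duality gap is positive, $B=N$, and:*
   * *(a) the order $r$ satisfies $4\le r<\infty$, and the vectors $[T]$ with $\deg T=r$ do not all lie on one ray from the origin;*
   * *(b) the smallest primal face containing $x^*$ has dimension between $2$ and $n-m-1$;*
   * *(c) the smallest dual face containing $y^*$ has dimension between $2$ and $m-1$.*

*In particular, if $\min\{m,n-m\}\le2$, the limit is always optimum.*

**Proof:** The limit exists by Theorem 3. Suppose it is not optimum. Then $B=N$ by Theorem 4, and $r<\infty$ by Theorem 6.

The vectors $[T]$ of degree $r$ are not all zero. If they were non-negative multiples of one unit vector $\bar w$, Theorem 6 would give $h^k/\|h^k\|\to-\bar w$. Theorem 5 excludes this. By commutativity, all monomials of a given degree $1$, $2$ or $3$ have the same value. So $r\ge4$, and (a) holds.

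Part (a) and Lemma 7 give $\dim U\ge2$ and $\dim V\ge2$. The two polyhedra have dimensions $n-m$ and $m$. Both faces are proper, since $Z\neq\emptyset$ and interior solutions exist. This proves (b) and (c), which together force $m\ge3$ and $n-m\ge3$. ■

## 6 On Convergence to Non-Optimum Points

We now give a condition, stable under perturbation of the data, under which the second case of Theorem 8 occurs.

In this section $B=\{1,\dots,n-1\}$ and $A=(A_B,A_n)$, where $A_B$ has rank $m$. Let $\mathcal M$ be the set of interior solutions $z=(x_B,y)$ of the program obtained by deleting column $n$. It has dimension $n-1$. Let $F(z)$ be the direction (3) of that smaller program. Put

$$g_0(z)=c_n-A_n^Ty,\qquad g_{i+1}=Dg_i\cdot F.$$

The products $v=x_Bs_B$ are analytic local coordinates on $\mathcal M$, because the Newton system is non-singular. In these coordinates the flow of $F$ is $v\mapsto\exp(-\lambda)v$. With $\pi=\Delta x_B\Delta s_B$ formed from $F(z)$, define

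$$\kappa(z)=\nabla_vg_2\cdot\pi.$$

We call $z^*\in\mathcal M$ a *stalling point* if, at $z^*$,

* **(S1)** $g_0=g_1=g_2=g_3=g_4=0$;
* **(S2)** the differentials of $g_0,\dots,g_4$ on $\mathcal M$ are linearly independent;
* **(S3)** $\kappa\ne0$.

By the implicit function theorem, the data $(A,b,c)$ that have a stalling point form an open set.

The next two lemmas describe one step near a stalling point $z^*$. Their estimates are uniform in a neighborhood of $z^*$.

**Lemma 9** *Let $t>0$ be small and $\lambda=-\log(1-t)$. Then, with the right sides evaluated at $z$,*

$$\begin{aligned}
g_1(z+tF)&=g_1+\lambda g_2+\tfrac16\lambda^2(g_1+2g_3)+\lambda^3(\kappa+\tfrac16g_4)+O(\lambda^4),\\
g_2(z+tF)&=g_2+\lambda g_3+\lambda^2(\kappa+\tfrac12g_4)+O(\lambda^3),\\
g_3(z+tF)&=g_3+\lambda g_4+O(\lambda^2).
\end{aligned}$$

**Proof:** Let $\Gamma(\lambda,\epsilon)$ be the value of $g_0$ at the point with products $\exp(-\lambda)(v+\epsilon\pi)$. Then $\partial_\lambda^i\Gamma$ is the value of $g_i$ at that point, and $\Gamma_{\lambda\lambda\epsilon}(0,0)=\kappa$.

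The point $z+tF$ has products $(1-t)v+t^2\pi$. It thus corresponds to $\epsilon=t^2/(1-t)=\lambda^2+O(\lambda^4)$. Since $g_0$ is affine in $z$, along this curve

$$\Gamma=g_0+(1-\exp(-\lambda))g_1.$$

Comparing coefficients of $\lambda^3$ gives $\Gamma_{\lambda\epsilon}(0,0)=(g_1-g_3)/6$. The three formulas are the Taylor expansions of $\Gamma_\lambda$, $\Gamma_{\lambda\lambda}$ and $\Gamma_{\lambda\lambda\lambda}$ along the curve. ■

Fix $\ell$ with $A_B\ell=A_n$. To an interior solution of the full program with small $x_n$, we attach the point $z=(x_B+x_n\ell,y)\in\mathcal M$. Then $s_n=g_0(z)$, and $(z,x_n)$ determines the solution. Put

$$\varepsilon=x_n+s_n,\qquad\eta=\tfrac12\left(\Delta s_n/s_n-\Delta x_n/x_n\right).$$

A superscript $+$ denotes the value after a step with fraction $\alpha$.

**Lemma 10** *There is a constant $C$ such that the following hold for $z$ near $z^*$ and $\varepsilon$ small.*

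1. *$g_1(z)=\eta(s_n+\omega x_n)+O(\varepsilon)$ for some $\omega\in[1/C,C]$.*
2. *If $|\eta|\ge C$, the step length is $t=\alpha/(\frac12+|\eta|)$, and $z^+=z+tF(z)+O(\varepsilon)$.*
3. *If $\eta\ge C$, then $x_n^+=(1-\alpha)x_n$ and $s_n^+\le(1+\alpha)s_n$. If $\eta\le-C$, the same holds with $x_n$ and $s_n$ exchanged.*

**Proof:** Let $D=\operatorname{diag}(x_B/s_B)$ and $M=A_BDA_B^T$. System (3) gives

$$\Delta y=M^{-1}(A_Bx_B-A_n\Delta x_n),\qquad\Delta x_B=-x_B+DA_B^T\Delta y.$$

The same formulas give $F(z)$ when $\Delta x_n$ is replaced by $0$ and $x_B$ by $x_B+x_n\ell$. Hence

$$\Delta s_n=g_1(z)+O(x_n)+\omega\Delta x_n,\qquad\omega=A_n^TM^{-1}A_n.$$

Here $A_n\ne0$ by (S2). Substituting $\Delta x_n=-(\frac12+\eta)x_n$ and $\Delta s_n=(\eta-\frac12)s_n$ proves Part 1.

The ratios with $j\in B$ are bounded, by Theorem 3. So for large $|\eta|$ the maximum in Step 2 is $\frac12+|\eta|$. This gives the step length and Part 3. Finally, $z^+-z=tF(z)+O(tx_n+t|\Delta x_n|)$, and $t|\Delta x_n|\le x_n$. ■

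The interior solutions of the full program form a set of dimension $n$. We now show that the unsuccessful starts cut this set locally in two.

**Theorem 11** *Suppose the program has a stalling point, and let $0<\underline\alpha<1$. There is a box $\Omega$ of interior solutions, in suitable local coordinates, with two opposite sides having the following property. For every sequence $\alpha_k\in[\underline\alpha,1)$, every arc in $\Omega$ joining these sides contains a start from which the limit is non-optimum. In particular, such starts form a set of positive $(n-1)$-dimensional Hausdorff measure.*

**Proof:** Put $G_i=g_i/\kappa(z^*)$ and $u=-G_3$. By (S2), we can complete $G_0,\dots,G_4$ to coordinates on $\mathcal M$ that vanish at $z^*$. Let $\varrho=(1-\underline\alpha^2/8)^2$.

We choose first a small $\chi>0$ with $(1-7\chi)^5\ge\varrho$, and then a $\delta>0$ that is small in terms of $\chi$ and $\underline\alpha$. Constants implied by $O(\cdot)$ depend only on the program. Let $z^\chi$ be the point with $G_4=\chi$ and all other coordinates zero.

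*The box.* Let $\Omega$ be given by

$$0<x_n,s_n<\delta^5,\qquad\tfrac12\delta<u<2\delta,\qquad-3<G_2/u^2<-\tfrac14,\qquad|G_1/u^3|\le\tfrac1{50},$$

with $G_4$ and the remaining coordinates within $\delta$ of those of $z^\chi$. Its two distinguished sides are $G_1/u^3=\pm\frac1{50}$.

*A sequence of signs.* Put $\bar x_0=\bar s_0=\delta^5$, and

$$\bar x_{k+1}=(1-\varsigma_k\alpha_k)\bar x_k,\qquad\bar s_{k+1}=(1+\varsigma_k\alpha_k)\bar s_k.$$

Here $\varsigma_k=\pm1$ is chosen to minimize $\sqrt{\bar x_{k+1}}+\sqrt{\bar s_{k+1}}$. Averaged over the two signs, this sum is the previous one multiplied by

$$\tfrac12\left(\sqrt{1+\alpha_k}+\sqrt{1-\alpha_k}\right)\le1-\underline\alpha^2/8.$$

Therefore $\bar x_k+\bar s_k\le4\delta^5\varrho^k$.

*Nested intervals.* Parametrize the given arc by a compact interval $I_0$. The iterates depend continuously on the parameter. We construct compact intervals $I_0\supset I_1\supset\cdots$ such that, on $I_k$, the $k$th iterate satisfies:

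* (a) $x_n^k\le\bar x_k$ and $s^k_n\le\bar s_k$;
* (b) $\frac12\delta(1-7\chi)^k\le u_k\le2\delta(1-\chi/5)^k$;
* (c) $-3\le G_2/u_k^2\le-\frac14$;
* (d) $|G_1/u_k^3|\le\frac1{50}$, with the values $\frac1{50}$ and $-\frac1{50}$ taken at the two ends of $I_k$;
* (e) $\|z^k-z^\chi\|\le C_1(\delta+\sum_{l<k}u_l)$, where $C_1$ depends only on the program.

These hold for $k=0$. Assume they hold up to $k$, and drop the index $k$ from the iterate.

By (b) and (e), $\|z-z^\chi\|=O(\delta/\chi)$. For small $\delta$ we thus have $G_4\in[\chi/2,2\chi]$ and $\kappa(z)/\kappa(z^*)=1+O(\chi)$. By (a), (b) and the choice of $\chi$, we also have $\varepsilon\le128u^5$.

By (d) and Part 1 of Lemma 10, $\eta$ has opposite signs at the two ends of $I_k$, and its modulus there is at least a constant times $u^{-2}$. So the continuous function

$$\Theta=u\left(\tfrac12+\varsigma_k\eta\right)/\alpha_k$$

is negative at one end and exceeds $2$ at the other. Choose a subinterval $J$ on which $\frac13\le\Theta\le2$, with these two values taken at its ends.

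On $J$ we have $\varsigma_k\eta\ge\underline\alpha/(3u)-\frac12$, which is large. So Lemma 10 applies, and $t=\theta u$ with $\theta=1/\Theta\in[\frac12,3]$. It also gives (a) and (e) for $k+1$. Moreover $|\eta|=O(1/u)$, so $G_1=O(u^4)$ on $J$.

Write $\beta=G_2/u^2$. Lemmas 9 and 10 give, on $J$,

$$\begin{aligned}
u^+/u&=1-\theta G_4+O(u),\\
G_1^+/(u^+)^3&=\theta\left(\beta-\tfrac13\theta+\theta^2\right)+O(\chi),\\
G_2^+/(u^+)^2&=\beta-\theta+\theta^2+O(\chi).
\end{aligned}$$

Since $\chi/4\le\theta G_4\le6\chi$, the first line proves (b) for $k+1$.

By (c), the second line is at most $-\frac1{12}+O(\chi)$ at the end where $\theta=\frac12$. It is at least $15-O(\chi)$ at the end where $\theta=3$. Hence $J$ has a subinterval $I_{k+1}$ on which (d) holds for $k+1$.

On $I_{k+1}$ we have $|\beta-\frac13\theta+\theta^2|\le\frac1{25}+O(\chi)$. The third line therefore differs from $-\frac23\theta\in[-2,-\frac13]$ by at most $\frac1{25}+O(\chi)$. This proves (c) for $k+1$, and completes the induction.

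*Conclusion.* Take a start in $\bigcap I_k$. By (e), all its iterates have $z$ close to $z^*$, where $x_B^Ts_B>0$. So the gap does not tend to zero.

In particular, each coordinate segment in the direction of $G_1$ joining the two sides contains such a start. The set of these starts therefore has a locally Lipschitz projection that covers an open subset of $\mathbb R^{n-1}$. This gives the last claim. ■

It remains to exhibit a stalling point. The appendix verifies that the program

$$A=\begin{pmatrix}0&7&3&3&2&0\\4&0&-6&2&3&0\\-1&2&0&-2&1&1\end{pmatrix},\qquad b=\begin{pmatrix}15\\3\\0\end{pmatrix},\qquad c=(4,14,3,2,1,0)^T \tag{11}$$

has one at $x_B=e$, $y=0$. This yields the exact threshold.

**Theorem 12** *Fix $m$ and $n$.*

1. *If $\min\{m,n-m\}\le2$, the method converges to an optimum for every program satisfying Assumptions 1 and 2, every interior start, and all fractions in $(0,1)$ with divergent sum.*
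2. *If $\min\{m,n-m\}\ge3$, there is a non-empty open set of data $(A,b,c)$, satisfying Assumptions 1 and 2, with the following property. For every program in this set, and all fractions in $(0,1)$ with $\inf\alpha_k>0$, the starts with a non-optimum limit have positive $(n-1)$-dimensional Hausdorff measure.*

**Proof:** Part 1 is contained in Theorem 8.

For Part 2, enlarge (11) by $m-3$ new variables, each with its own constraint $x_j=1$, and by $n-m-3$ new variables with zero columns. Give all new variables cost $1$, and keep the sixth column of (11) last. Extend the stalling point by setting the new variables to $1$ and the new dual variables $y_i$ to $0$.

System (3) splits into blocks, so the functions $g_i$ and $\kappa$ depend only on the original block. The enlarged program therefore has a stalling point, and so do all nearby programs. Theorem 11 applies to each of them, and its box $\Omega$ supplies interior solutions. ■

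Since the set in Part 2 is open, it contains programs that are both primal and dual non-degenerate. Constraint matrices that allow failure are also typical at large sizes.

**Corollary 13** *Let $A=(I,R)$, where $R$ is an $m\times(n-m)$ matrix of independent standard normal entries. There is an absolute constant $q<1$ such that, with probability at least*

$$1-q^{\lfloor m/3\rfloor\lfloor(n-m)/3\rfloor},$$

*the property in Part 2 of Theorem 12 holds for $A$ and a non-empty open set of $(b,c)$.*

**Proof:** The method is invariant under row operations, column permutations and positive column scalings. Bring (11) to the form $(I,R_0)$. There is a neighborhood $\mathcal R$ of $R_0$ such that, for each $R'\in\mathcal R$, the matrix $(I,R')$ has a stalling point for suitable $b$ and $c$.

The matrix $R$ contains $\lfloor m/3\rfloor\lfloor(n-m)/3\rfloor$ disjoint $3\times3$ blocks. With the stated probability, one of them lies in $\mathcal R$. Multiply the rows and columns of $R$ that do not meet this block by $\epsilon>0$. The resulting matrix $(I,R_\epsilon)$ arises from $A$ by row scaling and positive column scaling.

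As $\epsilon\to0$, it tends, up to a permutation, to an enlarged matrix of the kind used in Theorem 12. Openness and Theorem 11 finish the proof. ■

## 7 Concluding Remarks

For any fixed $\alpha\in(0,1)$, the method converges to an optimum on all $m\times n$ programs satisfying our assumptions, from all interior starts, if and only if $\min\{m,n-m\}\le2$. The threshold does not depend on $\alpha$, in contrast with the role of the step size in the primal method. The bound of two on the face dimensions in Theorem 8 is attained by the non-optimum limits of (11).

The unsuccessful starts we construct depend on the fractions, and we have shown only that they have codimension at most one. We do not know whether, for a fixed $\alpha$, they can have positive Lebesgue measure. Part 2 of Theorem 12 also does not cover sequences with $\inf\alpha_k=0$.

## 8 The Appendix

**Lemma 14** *The point $x_B=e$, $y=0$ is a stalling point of (11).*

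**Proof:** Write $x$ and $s$ for $x_B$ and $s_B$. At the given point, $s=v^*=(4,14,3,2,1)$. Let $a=(-1,2,0,-2,1)$ be the third row of $A_B$, and put

$$U_1=(-2,-1,0,1,2),\quad U_2=(0,-1,1,0,2),\quad V_1=(0,1,2,3,4),\quad V_2=(1,0,-2,1,3).$$

The vectors $U_1,U_2$ span the null space of $A_B$. The first two rows of $A_B$ are $\frac12v^*V_1$ and $v^*V_2$. The vector $a$ is orthogonal to $e$, $V_1$ and $V_2$. Hence $g_0=-y_3$ is a positive constant multiple of $a^T(s/v^*)$.

*Condition (S1).* On the trajectory of $F$ through the point, $s=\exp(-\lambda)v^*/x$ and

$$x=e-\zeta U_1+\xi U_2=(1+2\zeta,\ 1+\zeta-\xi,\ 1+\xi,\ 1-\zeta,\ 1-2\zeta+2\xi)$$

for scalars $\zeta$ and $\xi$. Dual feasibility says that $U_1^Ts=-18$ and $U_2^Ts=-9$. Eliminating $\lambda$ gives

$$-\frac4{x_1}+\frac7{x_2}-\frac3{x_3}+\frac1{x_4}-\frac1{x_5}=0.$$

This determines $\xi=O(\zeta^2)$, and expands to

$$-12\zeta^2+18\zeta^3-72\zeta^4+(12-6\zeta+45\zeta^2)\xi=O(\zeta^5).$$

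So $\xi=\zeta^2-\zeta^3+\frac74\zeta^4+O(\zeta^5)$. The equation $U_1^Ts=-18$ gives $\lambda=-2\zeta+O(\zeta^2)$, so $\zeta$ is a regular parameter. Finally,

$$\begin{aligned}
a^T(1/x)&=12\zeta^3+60\zeta^5-(12\zeta+18\zeta^2+72\zeta^3)\xi+(6+18\zeta)\xi^2+O(\zeta^6)\\
&=-9\zeta^5+O(\zeta^6).
\end{aligned}$$

Thus $g_0=\dots=g_4=0$ and $g_5\ne0$ at the point.

*Condition (S2).* Let $\gamma$ be the gradient of $g_0$ in the coordinates $\log v$, evaluated along the trajectory. The flow is a translation in these coordinates. So the gradient of $g_i$ at the point is $d^i\gamma/d\lambda^i$ at $\lambda=0$.

The function $g_0$ does not change when $x$ moves along $U_i$, or when $s$ moves along $v^*V_i$. Hence the non-zero vector $\gamma$ is orthogonal to the four independent vectors $U_1/x$, $U_2/x$, $xV_1$, $xV_2$.

Let $a'=(-1,-1,3,1,-2)$, which is orthogonal to $U_1$ and $U_2$, and put

$$\tilde\gamma=x\left(a-(\zeta-\tfrac94\zeta^3)a'\right).$$

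This vector is orthogonal to $U_1/x$ and $U_2/x$. From

$$x^2=e+\zeta(4,2,0,-2,-4)+\zeta^2(4,-1,2,1,8)-\zeta^3(0,0,2,0,12)+O(\zeta^4)$$

we obtain

$$\begin{aligned}
a^T(x^2V_1)&=24\zeta^2-48\zeta^3+O(\zeta^4),&(a')^T(x^2V_1)&=24\zeta-48\zeta^2+O(\zeta^3),\\
a^T(x^2V_2)&=-12\zeta+18\zeta^2-36\zeta^3+O(\zeta^4),&(a')^T(x^2V_2)&=-12+18\zeta-63\zeta^2+O(\zeta^3).
\end{aligned}$$

So $\tilde\gamma^T(xV_i)=O(\zeta^4)$ for $i=1,2$. Up to $O(\zeta^4)$, then, $\gamma$ equals $\tilde\gamma$ times a non-vanishing analytic scalar function.

The first four Taylor coefficients of $\tilde\gamma$, and two of their inner products, are:

| $i$ | $\gamma_i$ | $\gamma_i^TU_1$ | $\gamma_i^TU_1^2$ |
|---|---|---|---|
| 0 | $(-1,2,0,-2,1)$ | $0$ | $0$ |
| 1 | $(-1,3,-3,1,0)$ | $0$ | $0$ |
| 2 | $(2,-1,0,1,-2)$ | $-6$ | $0$ |
| 3 | $\frac14(-9,-5,15,9,-10)$ | $3$ | $-18$ |

As $\gamma_0$ and $\gamma_1$ are independent, the table shows that all four are. For $i\le3$, the gradient of $g_i$ is a non-zero multiple of $\gamma_i$ plus a combination of the earlier $\gamma_j$. Hence $Dg_0,\dots,Dg_3$ are independent. They all annihilate $F$, while $Dg_4\cdot F=g_5\neq0$. This proves (S2).

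*Condition (S3).* Since $U_1-V_1=-2e$, the direction $F$ at the point has $\Delta x=\frac12U_1$ and $\Delta s=-\frac12v^*V_1$. So

$$\pi/v^*=-\tfrac14(U_1^2+2U_1).$$

By the table, this vector is orthogonal to $\gamma_0$ and $\gamma_1$, but not to $\gamma_2$. Therefore $\kappa\neq0$. ■
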